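\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\begin{center}
{\bf\LARGE A short proof of Gaussian optimality for the\\[4pt] robust information bottleneck}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\vspace*{.2in}
\end{center}

\begin{abstract}
The robust information bottleneck of Pensia, Jog, and Loh selects features that predict a label well and have small Fisher information with respect to the input. Their main theorem states that jointly Gaussian data admit optimal features that are also jointly Gaussian. We give a short, self-contained proof, covering both formulations of the problem and all values of the regularization parameters, and we identify every optimizer. The proof bounds each term of the objective in terms of one error covariance matrix, leaving a strictly concave problem in finitely many variables. It requires no doubling, smoothing, weak convergence, or heat flow. We also recover the explicit solutions for isotropic inputs, and determine when the proposed formula for anisotropic inputs is valid.
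\end{abstract}

\section{Introduction}

Neural networks that classify accurately can often be fooled by very small changes to their inputs~\cite{Sze14}, and protecting against such changes may cost accuracy~\cite{Tsi19}. To study this tradeoff at the level of features, Pensia et al.~\cite{PJL19} added a Fisher information penalty to the information bottleneck of Tishby et al.~\cite{Tis99}. The resulting problem ranges over all channels from inputs to features. Their main theorem shows that when the input and label are jointly Gaussian, a linear map followed by Gaussian noise is optimal.

To our knowledge, the only proof of this theorem in the literature is the original one, which follows the doubling method of Geng and Nair~\cite{GN14}. One smooths the objective, shows that an optimal distribution exists, rotates two independent copies of it to deduce that it is Gaussian, and finally removes the smoothing.

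More is known in the absence of the Fisher penalty. Globerson and Tishby~\cite{GT04} proved Gaussian optimality in that case, and Chechik et al.~\cite{Che05} computed the optimal projection. Closest to our work is the argument of Ekrem and Ulukus~\cite{EU14} for the vector Gaussian CEO problem, which Estella Aguerri and Zaidi~\cite{EZ17} applied to the information bottleneck. It controls both mutual information terms through the error covariance of the input given the feature \emph{and the label}. Its main step quotes two results: a matrix form of Stam's inequality~\cite{Sta59}, which is a form of the Gaussian logarithmic Sobolev inequality, and an identity between Fisher information and estimation error.

We borrow this choice of matrix and add two observations. First, the same matrix controls the Fisher penalty, by the van Trees inequality~\cite{vT68,GL95} applied with the label as an extra observation. Second, the step that used Stam's inequality has a short direct proof: transform a coordinate of the label into a standard normal variable, and use that variable to estimate the label noise. The transformation is due to Rosenblatt~\cite{Ros52} and Knothe~\cite{Kno57}. Our use of it is inspired by the transport proofs of the logarithmic Sobolev inequality by Cordero-Erausquin~\cite{Cor02} and of the entropy power inequality by Rioul~\cite{Rio17}. None of these results is assumed below. We use only textbook properties of entropy and of Gaussian vectors, Jensen's inequality, and integration by parts.

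Section~\ref{SecRIB} sets up the problem, and Section~\ref{SecBounds} proves three bounds in terms of the error covariance. Section~\ref{SecGaussian} combines them to obtain Gaussian optimality and then states the explicit solutions, whose derivations are in Appendix~\ref{AppGauss}. Section~\ref{SecDiscussion} contains closing remarks.

\paragraph{Notation:} We write $H$ for differential entropy, with the value $-\infty$ when there is no density, and $\varphi$ for the standard normal density on $\real$. The matrix $\Cov(X|T)$ is the conditional covariance averaged over $T$, and $\mmse(X|T)$ is its trace. The symbol $\preceq$ denotes the positive semidefinite order. Logarithms are natural, and a term with coefficient zero is omitted even if it is infinite. Section numbers of~\cite{PJL19}, and our comments on its formulas, refer to the arXiv version of October 2019.

\section{Problem formulation}
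\label{SecRIB}

Let $(X_G,Y_G)\in\real^p\times\real^m$ be centered and jointly Gaussian. Write $K=\Sigma_x$ and $Y_G=CX_G+\xi$, where $C=\Sigma_{yx}K^{-1}$ and $\xi\sim\cN(0,\Sigma_\xi)$ is independent of $X_G$. As in~\cite{PJL19}, we assume that $K\succ0$ and $\Sigma_\xi\succ0$. A \emph{feature} is a random variable $T$, on any alphabet, such that $Y_G\to X_G\to T$ is a Markov chain.

\subsection{Measuring robustness}

For a pair $(X,T)$, the two kinds of Fisher information are
\[
\Phi(T|X)=\E\|\nabla_x\log p_{T|X}(T|X)\|_2^2
\qquad\text{and}\qquad
J(X|T)=\E\|\rho\|_2^2,
\]
where $\rho=-\nabla_x\log p_{X|T}(X|T)$. Gradients are understood in the weak sense, with $\nabla\log q:=\nabla q/q$. Each quantity is $+\infty$ unless the conditional law in question has a version with densities that are weakly differentiable in $x$.

If $q$ is a density on $\real^p$ with finite second moments and finite Fisher information, then
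\begin{equation}
\label{EqnParts}
-\int (x-a)\,\nabla q(x)^\top dx=I\qquad\text{for all }a\in\real^p.
\end{equation}
Indeed, $(x-a)q(x)$ and its first derivatives are integrable by the Cauchy--Schwarz inequality, so those derivatives integrate to zero.

For $X=X_G$, Bayes' rule gives $\nabla_x\log p_{T|X}(T|X_G)=K^{-1}X_G-\rho$, so $\Phi$ and $J$ are finite together. When they are finite, equation~\eqref{EqnParts} gives $\E[X_G\rho^\top]=I$, and expanding the square yields
\begin{equation}
\label{EqnPhiJ}
\Phi(T|X_G)=J(X_G|T)-\tr(K^{-1}).
\end{equation}

\subsection{Robust information bottleneck objective}

For $\beta,\gamma\ge0$, the two problems posed in~\cite{PJL19} are
\begin{align}
&\inf_{T}\ \big\{-I(T;Y_G)+\gamma I(T;X_G)+\beta\Phi(T|X_G)\big\},\label{EqnIB}\\
&\inf_{T}\ \big\{\mmse(Y_G|T)+\beta\Phi(T|X_G)\big\}.\label{EqnMMSE}
\end{align}
If there is no penalty, $T=X_G$ is optimal. We therefore assume $(\beta,\gamma)\ne(0,0)$ in problem~\eqref{EqnIB} and $\beta>0$ in problem~\eqref{EqnMMSE}.

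A \emph{linear feature} has the form $T=AX_G+\epsilon$, with independent noise $\epsilon\sim\cN(0,I)$. Given such a feature, $X_G$ is Gaussian with covariance
\begin{equation}
\label{EqnLinear}
\Cov(X_G|T)=(K^{-1}+A^\top A)^{-1}.
\end{equation}
Every matrix $S$ with $0\prec S\preceq K$ arises in this way.

Finally, define
\[
B=\Sigma_\xi^{-1/2}C,\qquad Q=B^\top B,\qquad M_0=(K^{-1}+Q)^{-1}.
\]
Multiplying the label by $\Sigma_\xi^{-1/2}$ preserves mutual information. In problem~\eqref{EqnIB}, we may thus take the label to be $BX_G$ plus standard normal noise.

\section{Properties of the error covariance}
\label{SecBounds}

In this section, $X$ need not be Gaussian. Let $(X,T)$ be any pair with $\Cov(X)\preceq K$, and let $Y=BX+N$, where $N\sim\cN(0,I_m)$ is independent of $(X,T)$. Define
\[
R=X-\E[X|Y,T]\qquad\text{and}\qquad M=\E[RR^\top]=\Cov(X|Y,T).
\]

The first lemma is the main step. The inequality itself is known, since it follows by combining Lemmas~2 and~3 in the arXiv version of Ekrem and Ulukus~\cite{EU14}. The proof below does not pass through Fisher information.

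\begin{lemma}
\label{LemLabel}
We have $BMB^\top\prec I$ and
\[
H(Y|T)\ge H(N)-\tfrac12\log\det(I-BMB^\top).
\]
\end{lemma}

\begin{proof}
Since $N=Y-BX$, we have $\Cov(N|Y,T)=BMB^\top$. Multiplying $Y$, $B$, and $N$ by an orthogonal matrix, we may assume that this matrix is $\diag(e_1,\dots,e_m)$.

Fix $i$ and let $T_i=(T,Y_1,\dots,Y_{i-1})$. As $N_i$ is independent of $(X,T_i)$, the conditional density of $Y_i$ given $T_i$ is $q(y)=\E[\varphi(y-(BX)_i)\mid T_i]$, which is positive, continuous, and at most $1$. Define $\psi$, which also depends on $T_i$, by
\[
\int_{-\infty}^{\psi(y)}\varphi=\int_{-\infty}^{y}q.
\]
Then $\psi$ is continuously differentiable, $q=\varphi(\psi)\,\psi'$, and $Z:=\psi(Y_i)$ is standard normal. Hence,
\begin{align*}
H(Y_i|T_i)&=-\E\log\varphi(Z)-\E\log\psi'(Y_i)\\
&\stackrel{(a)}{\ge}H(N_i)-\log\E[\psi'(Y_i)]\\
&\stackrel{(b)}{=}H(N_i)-\log c,\qquad\text{where }c:=\E[N_iZ]>0.
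\end{align*}
Step $(a)$ is Jensen's inequality. Step $(b)$ is Stein's identity~\cite{Ste81}, $\E[u'(N_i)]=\E[N_iu(N_i)]$, applied conditionally on $(X,T_i)$ to $u(n)=\psi((BX)_i+n)$. No growth condition is needed because $u'>0$: writing $u(n)-u(0)=\int_0^n u'$, Tonelli's theorem gives $\E[N_i(u(N_i)-u(0))]=\int u'\varphi$.

Now $cZ$ is a function of $(Y,T)$, so it cannot estimate $N_i$ better than the conditional mean does:
\[
e_i\le\E(N_i-cZ)^2=1-c^2.
\]
Thus $e_i<1$ and $H(Y_i|T_i)\ge H(N_i)-\frac12\log(1-e_i)$. Summing over $i$ by the chain rule proves the lemma.
\end{proof}

The second lemma records two familiar extremal properties of the Gaussian distribution.

\begin{lemma}
\label{LemInput}
We have $M\preceq M_0$. If $H(X|T)>-\infty$, then $M\succ0$ and
\[
H(X|T)\le H(Y|T)-H(N)+\tfrac12\log\det(2\pi eM).
\]
Equality in this bound holds only if $X$ given $(Y,T)$ is almost surely Gaussian with covariance $M$.
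\end{lemma}

\begin{proof}
The conditional mean has the smallest error covariance among all estimators, so
\[
M\preceq\Cov(X-M_0B^\top Y)=\Cov\big(M_0(K^{-1}X-B^\top N)\big)\preceq M_0(K^{-1}+Q)M_0=M_0.
\]
If $H(X|T)>-\infty$, then $X$ has a density given $T$, hence also given $(Y,T)$, and so $M\succ0$. Expanding $H(X,Y|T)$ in both orders gives $H(X|T)+H(N)=H(Y|T)+H(X|Y,T)$. The remaining claims follow from
\[
\tfrac12\log\det(2\pi eM)-H(X|Y,T)=\E\,D\big(p_{X|Y,T}\,\big\|\,\cN(\E[X|Y,T],M)\big)\ge0.\qedhere
\]
\end{proof}

The third lemma is the van Trees inequality for the observation $(Y,T)$, with its usual proof.

\begin{lemma}
\label{LemFisher}
If $J(X|T)<\infty$, then $M\succ0$ and
\[
J(X|T)\ge\tr(M^{-1}-Q).
\]
Equality holds only if $X$ given $(Y,T)$ is almost surely Gaussian with covariance $M$.
\end{lemma}

\begin{proof}
As a function of $x$,
\begin{equation}
\label{EqnBayes}
p_{X|Y,T}(x|y,t)\propto p_{X|T}(x|t)\,e^{-\|y-Bx\|_2^2/2}.
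\end{equation}
Hence $\tilde\rho:=-\nabla_x\log p_{X|Y,T}(X|Y,T)=\rho-B^\top N$, and independence gives $\E\|\tilde\rho\|_2^2=J(X|T)+\tr Q$. Applying equation~\eqref{EqnParts} conditionally on $(Y,T)$ gives $\E[R\tilde\rho^\top]=I$. In particular, $v^\top R$ cannot vanish almost surely for $v\neq0$, so $M\succ0$. Expanding the square,
\[
0\le\E\|\tilde\rho-M^{-1}R\|_2^2=J(X|T)+\tr Q-\tr(M^{-1}).
\]
If equality holds, then almost every conditional density $q=p_{X|Y,T}(\cdot|y,t)$, with mean $a$, satisfies $\nabla q=-M^{-1}(x-a)q$. The function $q(x)e^{(x-a)^\top M^{-1}(x-a)/2}$ then has zero gradient, so it is constant.
\end{proof}

\begin{remark}
\label{RemTight}
All three bounds are attained at once if $X$ given $T$ is Gaussian with a fixed covariance $S\succ0$. By equation~\eqref{EqnBayes}, $X$ given $(Y,T)$ is then Gaussian with covariance $M=(S^{-1}+Q)^{-1}$, which gives equality in Lemmas~\ref{LemInput} and~\ref{LemFisher}. Also, $Y$ given $T$ is Gaussian with covariance $I+BSB^\top=(I-BMB^\top)^{-1}$, by the Woodbury formula, which gives equality in Lemma~\ref{LemLabel}.
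\end{remark}

\section{Jointly Gaussian variables}
\label{SecGaussian}

\subsection{Information bottleneck formulation}

For $(X,T,Y)$ as in Section~\ref{SecBounds}, define
\[
f(X|T)=-H(Y|T)+\gamma H(X|T)-\beta J(X|T),
\]
and write $f(X)$ when $T$ is constant. By equation~\eqref{EqnPhiJ}, the objective in problem~\eqref{EqnIB} equals $f(X_G)-f(X_G|T)$.

\subsubsection{Optimality}

We now prove the main theorem.

\begin{theorem}
\label{ThmMain}
There is a matrix $0\prec K^*\preceq K$ such that, with $X^*\sim\cN(0,K^*)$, the following hold:
\begin{enumerate}
\item Every pair $(X,T)$ with $\Cov(X)\preceq K$ satisfies $f(X|T)\le f(X^*)$. Equality holds if and only if $X$ given $T$ is almost surely Gaussian with covariance $K^*$.
\item The infimum in problem~\eqref{EqnIB} is attained by a linear feature. The feature $T=AX_G+\epsilon$ is optimal if and only if $A^\top A=(K^*)^{-1}-K^{-1}$.
\end{enumerate}
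\end{theorem}

\begin{proof}
First let $\gamma\le1$. We may assume $f(X|T)>-\infty$, so that $0\prec M\preceq M_0$ by Lemmas~\ref{LemInput} and~\ref{LemFisher}. Then
\begin{align}
f(X|T)&\stackrel{(a)}{\le}-(1-\gamma)H(Y|T)-\gamma H(N)+\frac\gamma2\log\det(2\pi eM)-\beta\tr(M^{-1}-Q)\notag\\
&\stackrel{(b)}{\le}-H(N)+\frac{1-\gamma}{2}\log\det(I-BMB^\top)+\frac\gamma2\log\det(2\pi eM)-\beta\tr(M^{-1}-Q)\notag\\
&=:g(M),\label{EqnG}
\end{align}
where $(a)$ uses Lemmas~\ref{LemInput} and~\ref{LemFisher}, and $(b)$ uses Lemma~\ref{LemLabel}.

Consider $g$ on the bounded convex set $\{0\prec M\preceq M_0\}$. There we have $(I+BKB^\top)^{-1}\preceq I-BMB^\top\preceq I$, so the first log-determinant is bounded and concave. The functions $\log\det M$ and $-\tr(M^{-1})$ are strictly concave and tend to $-\infty$ as $\lambda_{\min}(M)\to0$, and at least one has a positive coefficient. Hence the continuous function $g$ has a unique maximizer $M^*$. Since $(M^*)^{-1}-Q\succeq K^{-1}$, the matrix
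\[
K^*:=\big((M^*)^{-1}-Q\big)^{-1}
\]
satisfies $0\prec K^*\preceq K$. By Remark~\ref{RemTight}, the bound $f(X|T)\le g(M^*)$ is attained whenever $X$ given $T$ is Gaussian with covariance $K^*$. In particular, $g(M^*)=f(X^*)$.

Conversely, equality forces $M=M^*$, together with equality in Lemma~\ref{LemInput} if $\gamma>0$ and in Lemma~\ref{LemFisher} if $\beta>0$. Either way, $X$ given $(Y,T)$ is Gaussian with covariance $M^*$. Dividing by the exponential in equation~\eqref{EqnBayes} shows that $X$ given $T$ is Gaussian with inverse covariance $(M^*)^{-1}-Q$. This proves part~1 for $\gamma\le1$.

For $\gamma=1$, the function $g$ is increasing in $M$, so $M^*=M_0$ and $K^*=K$. Passing to $\gamma>1$ adds $(\gamma-1)H(X|T)$ to $f$. We have $H(X|T)\le H(X)\le H(X_G)$, with equality for every maximizer of the case $\gamma=1$. Thus part~1 holds again with $K^*=K$.

Part~2 follows by taking $X=X_G$ and using equation~\eqref{EqnLinear}.
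\end{proof}

Taking $T$ constant shows that $X^*$ is the unique centered maximizer of $f(X)$ subject to $\Cov(X)\preceq K$. Part~1 also shows that $X^*$ maximizes the envelope $F(X)=\sup_Tf(X|T)$, and that $F(X^*)=f(X^*)$. These are the remaining assertions of~\cite[Section~4.1.1]{PJL19}.

\subsubsection{Identity covariance}

Because $K^*$ is unique, it inherits the symmetries of the problem. This gives the next result, proved in Appendix~\ref{AppInfoId}.

\begin{theorem}
\label{ThmInfoId}
Suppose $K=\sigma_x^2I$. Let $s_1\ge\dots\ge s_k>0$ be the nonzero singular values of $B$, and let the columns of $W$ be corresponding orthonormal right singular vectors. Let $D=\diag(d_1,\dots,d_k)$, where
\[
d_i=\arg\min_{0<d\le1}\left\{\frac12\log(1+\sigma_x^2s_i^2d)-\frac\gamma2\log d+\frac{\beta}{\sigma_x^2d}\right\}.
\]
Then $T=\sigma_x^{-1}(D^{-1}-I)^{1/2}W^\top X_G+\epsilon$ solves problem~\eqref{EqnIB}. If $\gamma\ge1$, then $d_i=1$. Otherwise,
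\[
d_i=\min\left\{1,\ \frac{\gamma+2\beta s_i^2+\sqrt{(\gamma+2\beta s_i^2)^2+8\beta(1-\gamma)s_i^2}}{2(1-\gamma)\sigma_x^2s_i^2}\right\}.
\]
\end{theorem}

This is the theorem of~\cite[Section~4.1.2]{PJL19}, with the scalar problems solved. The numbers $\ell_i$ in that statement should be read as the inverse squares $s_i^{-2}$, as they are in its proof. No sorting permutation is needed, since $d_1\le\dots\le d_k$.

\subsubsection{The case $\gamma=0$}

For general $K$, the form of the solution depends on how $K$ acts on the row space $\cE$ of $B$. Let $\Pi$ be the orthogonal projection onto $\cE$, and define
\[
P_\beta=\tfrac12\left[(Q^2+2Q/\beta)^{1/2}-Q\right].
\]
This matrix vanishes on $\cE^\perp$, and its eigenvalues on $\cE$ tend to infinity as $\beta\to0$. The next theorem is proved in Appendix~\ref{AppGamZero}.

\begin{theorem}
\label{ThmGamZero}
Consider problem~\eqref{EqnIB} with $\gamma=0$, and let $T=AX_G+\epsilon$.
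\begin{enumerate}
\item Suppose $K\cE=\cE$, and $\beta$ is small enough that $P_\beta\succeq\Pi K^{-1}\Pi$. Then $T$ is optimal if and only if $A^\top A=P_\beta-\Pi K^{-1}\Pi$.
\item If $K\cE\ne\cE$ and $A$ has row space $\cE$, then $T$ is not optimal.
\end{enumerate}
\end{theorem}

\begin{remark}
\label{RemCorrection}
A formula for small $\beta$ is stated in~\cite[Section~4.1.3]{PJL19}, assuming only that $\Sigma_{xy}$ has full column rank. When $K\cE=\cE$, for instance when $\Sigma_{xy}$ is invertible, that formula agrees with part~1 once its $\beta$ is replaced by $2\beta$. When $K\cE\neq\cE$, it is not optimal, by part~2. An example is $K=\diag(1,2)$ and $B=(1\ \ 1)$. We check these claims in Appendix~\ref{AppGamZero}. Gaussian optimality is unaffected, and the solution in such cases is found by maximizing the function $g$ in equation~\eqref{EqnG}.
\end{remark}

\subsection{MMSE formulation}

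\subsubsection{Optimality}

Problem~\eqref{EqnMMSE} needs only Lemma~\ref{LemFisher}. Below, $\xi$ is independent of $(X,T)$.

\begin{theorem}
\label{ThmMMSE}
The function $\tr(CSC^\top)+\beta\tr(S^{-1})$ has a unique minimizer $S^*$ on $\{0\prec S\preceq K\}$. Among pairs $(X,T)$ with $\Cov(X)\preceq K$, the quantity $\mmse(CX+\xi|T)+\beta J(X|T)$ is minimized exactly when $X$ given $T$ is almost surely Gaussian with covariance $S^*$. In particular, $T=AX_G+\epsilon$ solves problem~\eqref{EqnMMSE} if and only if $A^\top A=(S^*)^{-1}-K^{-1}$.
\end{theorem}

\begin{proof}
The function is continuous, strictly convex, and tends to $+\infty$ as $\lambda_{\min}(S)\to0$, so $S^*$ exists and is unique. Assume $J(X|T)<\infty$ and put $S=\Cov(X|T)\preceq K$. Lemma~\ref{LemFisher}, applied with $B=0$, gives $S\succ0$ and
\[
\mmse(CX+\xi|T)+\beta J(X|T)\ge\tr\Sigma_\xi+\tr(CSC^\top)+\beta\tr(S^{-1}),
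\]
with equality exactly when $X$ given $T$ is Gaussian with covariance $S$. Minimizing over $S$ proves the second claim. The third follows from equations~\eqref{EqnPhiJ} and~\eqref{EqnLinear}.
\end{proof}

The extremal lemma in~\cite[Section~4.2.1]{PJL19} has the opposite sign on the covariance term. That term is linear in $S$, so the same proof covers either sign.

\subsubsection{Identity covariance}

Symmetry again gives an explicit solution, namely the one in~\cite[Section~4.2.2]{PJL19}. The proof is in Appendix~\ref{AppMMSEId}.

\begin{theorem}
\label{ThmMMSEId}
Suppose $K=\sigma_x^2I$. Let $\lambda_1,\dots,\lambda_k$ be the nonzero eigenvalues of $\Sigma_{xy}\Sigma_{yx}$, and let the columns of $U$ be corresponding orthonormal eigenvectors. Let $D$ be diagonal with entries $d_i=\max\{\sqrt{\lambda_i/\beta}-1,\,0\}$. Then $T=\sigma_x^{-1}D^{1/2}U^\top X_G+\epsilon$ solves problem~\eqref{EqnMMSE}.
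\end{theorem}

\subsection{Comparison between proofs}

The argument in~\cite[Appendix~C]{PJL19} studies an optimal distribution, so it must first produce one. This takes Gaussian smoothing, tightness, weak continuity of the smoothed entropy and Fisher information, and the Fenchel--Carath\'eodory theorem. It then needs subadditivity with its equality conditions, the Gaussian characterization step of Geng and Nair~\cite{GN14}, and a limit to remove the smoothing. Uniqueness is obtained there only for the smoothed problem.

Inequality~\eqref{EqnG} applies directly to every feature, so none of these steps is needed. Existence and uniqueness become statements about a strictly concave function of a matrix. When $\beta=0$, our argument has the same outline as~\cite{EU14,EZ17}, with the proof of Lemma~\ref{LemLabel} replacing both of the results quoted there.

\section{Discussion}
\label{SecDiscussion}

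The proof explains why the Fisher penalty preserves Gaussian optimality. Given a feature $T$ with finite objective, choose the linear feature with the same value of $\Cov(X_G|Y_G,T)$. By Lemmas~\ref{LemLabel}--\ref{LemFisher} and Remark~\ref{RemTight}, this replacement cannot decrease $I(T;Y_G)$, and it cannot increase $I(T;X_G|Y_G)$ or $\Phi(T|X_G)$. The replacement does not depend on $\beta$ or $\gamma$. Linear features therefore suffice for any criterion that is monotone in these three quantities in the same directions, including a hard constraint on the Fisher information.

\appendix

\section{Derivations of the explicit solutions}
\label{AppGauss}

Applying Theorem~\ref{ThmMain} to Gaussian inputs shows that $K^*$ is the unique minimizer on $\{0\prec S\preceq K\}$ of
\[
L(S)=\frac12\log\det(I+QS)-\frac\gamma2\log\det S+\beta\tr(S^{-1}).
\]
If an orthogonal matrix $O$ commutes with $K$ and $Q$, then $S\mapsto OSO^\top$ preserves both $L$ and the constraint. By uniqueness, $K^*$ commutes with $O$.

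\subsection{Proof of Theorem~\ref{ThmInfoId}}
\label{AppInfoId}

Extend the columns of $W$ to an orthonormal basis $w_1,\dots,w_p$, and set $s_i=0$ for $i>k$. The reflections $I-2w_iw_i^\top$ commute with $K$ and $Q$, so $K^*$ is diagonal in this basis. Its $i$th entry therefore minimizes
\[
\frac12\log(1+s_i^2v)-\frac\gamma2\log v+\frac\beta v\qquad\text{over }0<v\le\sigma_x^2.
\]
The derivative has the sign of $(1-\gamma)s_i^2v^2-(\gamma+2\beta s_i^2)v-2\beta$. If $s_i=0$ or $\gamma\ge1$, this is negative and the minimizer is $\sigma_x^2$. Otherwise it changes sign once on $(0,\infty)$, from negative to positive, and the minimizer is the smaller of $\sigma_x^2$ and the positive root. Setting $v=\sigma_x^2d$ gives the stated $d_i$. Finally, $(K^*)^{-1}-K^{-1}=\sigma_x^{-2}W(D^{-1}-I)W^\top$, so part~2 of Theorem~\ref{ThmMain} applies.\qed

\subsection{Proof of Theorem~\ref{ThmGamZero}}
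\label{AppGamZero}

For part~1, the reflection $2\Pi-I$ commutes with $K$ and $Q$. Hence $K^*$ is block diagonal with respect to $\cE\oplus\cE^\perp$, and the two blocks may be optimized separately. On $\cE^\perp$, the objective is $\beta\tr(S^{-1})$, so $K^*=K$ there.

Now restrict all matrices to $\cE$, where $Q\succ0$. Up to a constant,
\[
g(M)=\tfrac12\log\det(Q^{-1}-M)-\beta\tr(M^{-1}),
\qquad\text{so}\qquad
\nabla g(M)=-\tfrac12(Q^{-1}-M)^{-1}+\beta M^{-2}.
\]
The matrix $P_\beta$ commutes with $Q$ and satisfies $2\beta P_\beta(P_\beta+Q)=Q$, so the gradient vanishes at $M=(P_\beta+Q)^{-1}$. This point is feasible because $P_\beta\succeq K^{-1}$ on $\cE$. By concavity it equals $M^*$, and so $(K^*)^{-1}=P_\beta$ on $\cE$. Theorem~\ref{ThmMain} now gives part~1.

For part~2, suppose $A$ is optimal and let $P=K^{-1}+A^\top A$. Then the gradient in $A$ of
\[
L(P^{-1})=\tfrac12\log\det(P+Q)-\tfrac12\log\det P+\beta\tr P
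\]
vanishes, which means $2\beta A^\top=\big(P^{-1}-(P+Q)^{-1}\big)A^\top$. Multiplying by $P$ gives
\[
2\beta PA^\top=Q(P+Q)^{-1}A^\top.
\]
Thus $P$ maps the row space of $A$ into $\cE$. If that row space is $\cE$, then $K^{-1}=P-A^\top A$ maps $\cE$ into itself, so $K\cE=\cE$.\qed

\medskip
We now verify Remark~\ref{RemCorrection}. The matrix called $C$ in~\cite[Section~4.1.3]{PJL19} is $K^{1/2}B^\top$ in our notation. Multiplying out the feature map stated there gives
\[
A^\top A=B^\top\Xi B-K^{-1/2}\Pi'K^{-1/2},
\]
where $\Pi'$ is the orthogonal projection onto $K^{1/2}\cE$ and $\Xi\succ0$ solves $\Xi^2+\Xi=(BB^\top)^{-1}/\beta$. The singular value decomposition of $B$ shows that $B^\top\Xi B=P_{\beta/2}$. Both terms have range $\cE$, and their difference is positive definite on $\cE$ for small $\beta$. So $A$ has row space $\cE$, and part~2 applies when $K\cE\ne\cE$. When $K\cE=\cE$, we have $\Pi'=\Pi$ and $A^\top A=P_{\beta/2}-\Pi K^{-1}\Pi$, which is the formula in part~1 with $\beta/2$ in place of $\beta$.

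\subsection{Proof of Theorem~\ref{ThmMMSEId}}
\label{AppMMSEId}

Here $C^\top C=\sigma_x^{-4}\Sigma_{xy}\Sigma_{yx}$. Extend the columns of $U$ to an orthonormal eigenbasis of this matrix. Since $S^*$ is unique, the reflection argument of Appendix~\ref{AppInfoId} shows that it is diagonal in this basis. The entry belonging to an eigenvalue $\lambda$ of $\Sigma_{xy}\Sigma_{yx}$ minimizes $\lambda v/\sigma_x^4+\beta/v$ over $0<v\le\sigma_x^2$, so it satisfies $1/v=\sigma_x^{-2}\max\{\sqrt{\lambda/\beta},\,1\}$. Hence $(S^*)^{-1}-K^{-1}=\sigma_x^{-2}UDU^\top$, and Theorem~\ref{ThmMMSE} completes the proof.\qed

\end{document}
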